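# SPECTRAL STOCHASTIC FINITE ELEMENTS CONVERGE FOR ALMOST EVERY REGULAR OPTIMIZATION PROBLEM WITH MORE VARIABLES THAN CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the spectral Galerkin approximation of smooth parametric optimization problems with $n$ variables and $p$ equality constraints. The parameters range over an $m$-dimensional cube with a product Jacobi weight, and the polynomials have total degree at most $K$. For $n>p$ and any $m$, we prove that almost every problem, in the sense of prevalence, has the following property. Each regular branch of KKT points is approximated by KKT points of the discrete problems for all large $K$, with an error at most $CK^{m+2}$ times that of best approximation. No small variation or convexity is assumed. Under a convexity condition on the Lagrangian, the factor $K^{m+2}$ disappears and the discrete points are strict local minimizers. The results also hold within the class of symmetric eigenvalue problems, for simple eigenvalues. The hypothesis $n>p$ cannot be dropped: for $n=p\ge2$ and $m\ge2$, the method diverges exponentially on an open set of well-posed linear systems with entire coefficients.

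**Key words.** stochastic Galerkin method, constrained optimization, parametric eigenvalue problems, prevalence, limit operators, small divisors.

**AMS subject classifications.** 65K05, 42C05, 47B35, 90C31.

## 1. Introduction

The spectral stochastic finite-element method (SFEM) approximates the solution of a parametric problem by a polynomial in the parameters, which is determined by Galerkin projection [7]. Anitescu [1] observed that, for a constrained optimization problem, the projected optimality conditions are those of a finite-dimensional optimization problem. He proved that this problem is solvable under a small variation assumption on the constraint Jacobian. He obtained convergence of subsequences by assuming, in addition, that the discrete solutions are uniformly smooth. His eigenvalue computations succeeded for large variations, and he left open the proof of convergence without assumptions on the discrete solutions.

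The difficulty is that a Galerkin projection of an invertible operator can be singular. Convergence for every choice of subspaces requires essential coercivity [2], and definiteness is the usual hypothesis in the analysis of SFEM. For nonlinear equations with one parameter, Venier, Gonnella, Pichi, and Rozza [14] prove convergence to a solution branch along which the Jacobian is definite. One-parameter linear systems are studied through Jacobi matrices in [5]. For eigenvalue problems, the Galerkin equations are solved numerically in [6], and a related inverse iteration for the ground state is analyzed near a fixed point in [8]. One can also replace the projection by least squares [10]. None of these results settles the convergence of the method of [1], whose KKT matrix is always indefinite.

We show that the answer depends on whether the constraints leave any freedom.

* If there are more variables than constraints, the method converges at a spectral rate along every regular KKT branch of almost every smooth problem, for any number of parameters (Theorem 3.6). This remains true within several structured classes, including symmetric eigenvalue problems (Section 4.1).
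* If there are equally many, at least two of each, the constraints form a system of equations. With two or more parameters, the method then diverges exponentially on an open set of linear systems with entire coefficients (Theorem 4.4).
* Convergence in the first case cannot be explained by uniform stability, which fails on an open set of nonconvex problems (Proposition 4.3).

All results concern total-degree polynomials and Jacobi weights on a cube. The convergence theorem produces locally unique KKT points and makes no claim about global minimizers of a nonconvex discrete problem.

The proof has three steps. First, any instability is concentrated near the polynomials of top degree, where it is described by operators of Toeplitz type. This step adapts the theory of finite sections and limit operators [3, 12], with a localization argument as in [11]. The second step is the main one. A single direction tangent to the constraints gives infinitely many independent ways to destroy a null vector of such an operator, so the projected constraints are almost always uniformly well conditioned. Third, the remaining small eigenvalues of the KKT matrix move monotonically when curvature is added to the objective. The counting argument of Wegner [15] then keeps them polynomially far from zero.

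## 2. Background on Spectral Methods

Let $\Omega=[-1,1]^m$ and $\mu=\mu_1\otimes\cdots\otimes\mu_m$. Each $\mu_i$ is a probability measure with density proportional to $(1-\omega_i)^{\alpha_i}(1+\omega_i)^{\beta_i}$, where $\alpha_i,\beta_i>-1$. This includes the Legendre and Chebyshev cases. Let $P_k$, $k\in\mathbb N^m$, be the orthonormal product polynomials. Let $\mathcal P_K$ be the span of those with $|k|=\sum k_i\le K$, and let $\Pi_K$ be the orthogonal projection onto $\mathcal P_K$.

We use the following classical facts [13]. With $e_i$ the unit multi-indices and $a^{(i)}_0=0$,

$$\omega_iP_k=a^{(i)}_{k_i+1}P_{k+e_i}+b^{(i)}_{k_i}P_k+a^{(i)}_{k_i}P_{k-e_i}.\tag{2.1}$$

Here $0<a^{(i)}_j\le1$ for $j\ge1$, and $a^{(i)}_j\to\frac12$, $b^{(i)}_j\to0$ as $j\to\infty$. Moreover,

$$\|q\|_\infty\le\Lambda_K\|q\|\quad(q\in\mathcal P_K),\tag{2.2}$$

where $\Lambda_K$ grows at most polynomially. By (2.2) and Jackson's theorem, $\|z-\Pi_Kz\|_\infty=O(K^{-\infty})$ for smooth $z$, meaning that it decays faster than every power of $K$.

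We also need a notion of null set in a separable Fréchet space [4, 9]. A Borel set is *shy* if some compactly supported probability measure vanishes on all its translates. Subsets of shy sets are also called shy. Countable unions of shy sets are shy, shy sets have empty interior, and in finite dimension they are the Lebesgue null sets. A Borel set is shy if it meets every translate of a fixed finite-dimensional subspace in a Lebesgue null set. A property holds for *almost every* element if it fails only on a shy set.

**Notation.** For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the $L^2$ norm and scalar product. Projections act componentwise, and matrix functions act by multiplication. For an operator $T$, we put $\sigma(T)=\inf_{\|v\|=1}\|Tv\|$. Constants $C$ and $c$ do not depend on $K$.

## 3. Constrained Optimization Problems

A *problem* is a pair $\pi=(f,g)\in C^\infty(\mathbb R^n\times\Omega;\mathbb R\times\mathbb R^p)$, with $p\ge1$. It stands for

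$$(O)\qquad\min_x f(x,\omega)\quad\text{subject to}\quad g(x,\omega)=0.$$

Write $z=(x,\lambda)$ and $L=f+\lambda^Tg$. A *regular branch* is a continuous map $z^*:\Omega\to\mathbb R^{n+p}$ such that $\nabla_zL(z^*(\omega),\omega)=0$ and the matrix

$$M(\omega)=\nabla_z^2L(z^*(\omega),\omega)=\begin{bmatrix}H(\omega)&G(\omega)^T\\G(\omega)&0\end{bmatrix}$$

is nonsingular for every $\omega\in\Omega$. Such a branch is smooth, and $G$ has full row rank. A continuous branch of minimizers with independent constraint gradients is regular if it satisfies the second-order sufficient condition. We put

$$G^\dagger=G^T(GG^T)^{-1},\qquad Z=I_n-G^\dagger G,$$

so that $Z(\omega)$ is the orthogonal projection onto $\ker G(\omega)$.

### 3.1. SFEM formulation

The discrete problem of [1] is

$$(SO(K))\qquad\min_{x\in\mathcal P_K^n}\int_\Omega f(x(\omega),\omega)\,d\mu\quad\text{subject to}\quad\Pi_Kg(x(\cdot),\cdot)=0.$$

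Its KKT points are the solutions $z\in\mathcal P_K^{n+p}$ of

$$\Pi_K\nabla_zL(z(\cdot),\cdot)=0.\tag{3.1}$$

We denote by $M_K$ the symmetric operator $\Pi_KM$ on $\mathcal P_K^{n+p}$.

### 3.2. Assumptions

A *class* of problems is a translate $\mathcal C$ of a separable Fréchet space $\mathcal E$ that is continuously embedded in $C^\infty(\mathbb R^n\times\Omega;\mathbb R^{1+p})$. The latter space has the topology of locally uniform convergence of all derivatives.

By the implicit function theorem, a regular branch persists for all nearby problems and is locally unique in the uniform norm. The matrix $M\in C^1(\Omega)$ depends in a continuously differentiable way on the problem, measured in the $C^5$ norm on a compact set. We call such a local family of branches a *chart*. Since $\mathcal C\times C(\Omega;\mathbb R^{n+p})$ is separable and metrizable, countably many charts contain all regular branches of all problems in $\mathcal C$. It therefore suffices to prove almost-everywhere statements in one chart.

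A dot denotes the derivative in a direction $h\in\mathcal E$. If $L_h$ is the Lagrangian of $h$, then along the branch

$$\dot z[h]=-M^{-1}\nabla_zL_h,\qquad\dot M[h]=\nabla_z^2L_h+\nabla_z^3L\,\dot z[h].\tag{3.2}$$

We assume the following at every regular branch of every problem in $\mathcal C$.

**[A1]** There is a continuous $d:\Omega\to\mathbb R^n$, with $Zd$ nowhere zero, such that $dc^T$ lies in the uniform closure of $\{\dot G[h]^T:h\in\mathcal E\}$ for every continuous $c:\Omega\to\mathbb R^p$.

**[A2]** For every continuous $\psi:\Omega\to\mathbb R$, the matrix $\operatorname{diag}(\psi Z,0)$ lies in the uniform closure of $\{\dot M[h]:h\in\mathcal E\}$.

**Discussion.** These assumptions say that the class is large enough to tilt the constraints and to add curvature along them. Assumption [A1] requires $n>p$. When $n>p$, both hold for the class of all smooth problems, as Proposition 4.1 shows.

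### 3.3. Solvability and convergence results

We first describe Galerkin matrices near the top degree. Let $B$ be a continuous matrix function on $\Omega$, and let $\beta(B)=\min_\omega\sigma(B(\omega))$. Put $\Pi_K^-=\Pi_K$ and $\Pi_K^+=1-\Pi_K$. Let $T_K^\pm(B)$ be the restriction of $\Pi_K^\pm B$ to the range of $\Pi_K^\pm$.

For a nonempty $I\subset\{1,\dots,m\}$, consider the complex $L^2$ space of functions of an angle $\theta$ and of $(\omega_i)_{i\notin I}$, with orthonormal basis

$$e^{\mathrm i\ell\theta}P_k,\qquad(\ell,k)\in\mathbb Z\times\mathbb N^{I^c}.$$

Let $\Pi^-$ be the projection onto the indices with $\ell+|k|\le0$, and let $\Pi^+=1-\Pi^-$. For $\varphi\in\mathbb R^I$, let $B_{I,\varphi}$ be obtained from $B$ by substituting $\omega_i=\cos(\theta+\varphi_i)$ for $i\in I$. The *edge operator* $T^\pm_{I,\varphi}(B)$ is the restriction of $\Pi^\pm B_{I,\varphi}$ to the range of $\Pi^\pm$. Its norm is at most $\|B\|_\infty$, and it is periodic and norm continuous in $\varphi$. Set

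$$\sigma_I^\pm(B)=\min_\varphi\sigma\big(T^\pm_{I,\varphi}(B)\big).$$

**Notation.** When the sign is fixed, we omit it.

**Lemma 3.1.** *For either sign, the following hold.*

*(a) We have*
$$\min\{\beta(B),\min_I\sigma_I(B)\}\le\liminf_{K\to\infty}\sigma(T_K(B))\le\limsup_{K\to\infty}\sigma(T_K(B))\le\min_I\sigma_I(B).$$

*(b) If $\beta(B)>0$ and $\sigma_J(B)>0$ for all $J\supsetneq I$, then every $T_{I,\varphi}(B)$ has closed range and finite-dimensional kernel.*

**Proof.** For (b) we prove that

$$\liminf_j\|T_{I,\varphi}(B)v_j\|\ge\min\{\beta(B),\min_{J\supsetneq I}\sigma_J(B)\}\tag{3.3}$$

whenever the $v_j$ are unit vectors whose coefficient supports leave every finite set. The operator is then bounded below on a closed subspace of finite codimension, which gives (b). All quantities in (a) and (3.3) are 1-Lipschitz in $B$ for the uniform norm, so we may assume that $B$ is a polynomial.

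*Localization.* By (2.1), each operator $T$ under consideration is a sum of finitely many lattice shifts with bounded coefficients, uniformly in $K$. Let $\xi_s$ run over the indicator functions of all lattice cubes of side $R$, normalized so that $\sum_s\xi_s^2=1$. For a fixed shift $l$, we have $\sum_s|\xi_s(k+l)-\xi_s(k)|^2\le C/R$. Hence $\sum_s\|(T\xi_s-\xi_sT)v\|^2\le C/R$ for a unit vector $v$, and

$$\Big(\sum_s\|T\xi_sv\|^2\Big)^{1/2}\le\|Tv\|+CR^{-1/2},\qquad\sum_s\|\xi_sv\|^2=1.$$

Some $\xi_sv\ne0$ therefore satisfies $\|T\xi_sv\|\le(\|Tv\|+CR^{-1/2})\|\xi_sv\|$. It suffices to prove the lower bounds for vectors supported in cubes of a fixed, arbitrary side $R$.

*Part (a).* Let $\mathbf T_I$ be the operator on the lattice $\mathbb Z^I\times\mathbb N^{I^c}$ obtained by substituting $\omega_i=\cos\theta_i$ for $i\in I$, with independent angles, and compressing to $\sum k_i\le0$ or $\sum k_i>0$ according to the sign. Put $\theta_i=\theta+\varphi_i$, with one $\varphi_i$ fixed at zero. This decomposes $\mathbf T_I$ as a direct integral of edge operators. A common shift of all $\varphi_i$ is a unitary equivalence, so $\sigma(\mathbf T_I)=\sigma_I(B)$.

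Let $K_j\to\infty$, let $v_j$ be unit vectors supported in cubes of side $R$, and choose $k^j$ in the support of $v_j$. Pass to a subsequence along which each coordinate of $k^j$, and also $K_j-|k^j|$, is either constant or tends to infinity in modulus.

If $K_j-|k^j|$ is unbounded, then eventually $T_{K_j}(B)v_j=Bv_j$, whose norm is at least $\beta(B)$. Otherwise, the set $I$ of unbounded coordinates is nonempty. Subtract from the indices a vector $l^j\in\mathbb Z^I$ with sum $K_j$, chosen so that $k^j-l^j$ is constant. The translated vectors are supported in a fixed finite set. By (2.1), the translated matrices converge entrywise to $\mathbf T_I$. Thus $\liminf\|T_{K_j}(B)v_j\|\ge\sigma_I(B)$.

For the upper bound, take a finitely supported vector in the domain of $\mathbf T_I$. Translate it by vectors in $\mathbb N^I$ with sum $K$ whose coordinates all tend to infinity, and use the same entrywise convergence.

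*Inequality (3.3).* Choose support points $(\ell^j,k^j)$ and pass to a subsequence in the same way. If $\ell^j+|k^j|$ is unbounded, we obtain the bound $\beta(B)$. Otherwise, the set $I'\subset I^c$ of unbounded coordinates of $k^j$ is nonempty. Translate in $\ell$ and in these coordinates, preserving $\ell+|k|$. In the limit, $\omega_i$ is replaced by $\cos\theta_i$ for $i\in I'$. The substitution $\theta_i=\theta+\varphi_i'$ decomposes the limit into the operators $T_{I\cup I',(\varphi,\varphi')}(B)$, and we obtain the bound $\sigma_{I\cup I'}(B)$. □

The next lemma is where a direction tangent to the constraints is used. Let $\chi_D$ be the polynomial with $\chi_D(\cos\theta)=2\cos D\theta$.

**Lemma 3.2.** *Let $B$ and $B'$ be continuous real $n\times p$ matrix functions. Suppose that $B$ has full column rank, and let $Z$ be the pointwise orthogonal projection onto $\ker B^T$. Assume that $T=T_{I,\varphi}(B)$ has closed range, and let $Q$ be the orthogonal projection onto $\ker T^*$. If $v$ is in the domain of $T$, $(ZB')_{I,\varphi}v\ne0$, and $i\in I$, then the vectors*

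$$Q\,T_{I,\varphi}(\chi_D(\omega_i)B')\,v,\qquad D=1,2,\dots,$$

*span an infinite-dimensional space.*

**Proof.** We omit the subscripts on multiplication operators. Let $U$ be multiplication by $e^{\pm\mathrm i(\theta+\varphi_i)}$, with the sign of $\Pi$. It shifts the index $\ell$ into the range of $\Pi$. Thus, for every $y$, both $(1-\Pi)U^Dy$ and $\Pi U^{-D}y$ tend to zero in norm. Take $y=B'v$, and put

$$y_D=\Pi(U^D+U^{-D})y=U^Dy+o(1),\qquad w_D=\Pi U^DZy=U^DZy+o(1).$$

The vectors in the statement are $Qy_D$, and they tend weakly to zero.

Since $B^TZ=0$, we have $T^*w_D=\Pi B^Tw_D\to0$. The range of $T$ is closed, so $T^*$ is bounded below on it. Hence $(1-Q)w_D\to0$, and

$$\langle Qy_D,w_D\rangle=\langle y_D,w_D\rangle+o(1)\longrightarrow\|Zy\|^2>0.$$

So $Qy_D$ tends to zero weakly but not in norm, which is impossible in finite dimension. □

**Theorem 3.3.** *Assume [A1]. For almost every problem in $\mathcal C$, every regular branch satisfies*

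$$\liminf_{K\to\infty}\sigma(T_K^-(G^T))>0,\qquad\liminf_{K\to\infty}\sigma(T_K^+(G^\dagger))>0.\tag{3.4}$$

**Proof.** Fix a chart. Let $B_\pi$ be $G^T$ with the sign $-$, or $G^\dagger$ with the sign $+$. In both cases $\beta(B_\pi)>0$, and $Z$ is the projection onto $\ker B_\pi^T$.

Suppose that the corresponding inequality in (3.4) fails. By Lemma 3.1(a), there is a maximal $I$ with $\sigma_I(B_\pi)=0$. By Lemma 3.1(b), some $T_{I,\varphi}(B_\pi)$ then has a nonzero kernel. For fixed $I$, let $\mathcal Z$ be the set of triples $(\pi,\varphi,v)$ such that

$$\sigma_J(B_\pi)>0\ \text{ for all }J\supsetneq I,\qquad T_{I,\varphi}(B_\pi)v=0,\qquad\|v\|=1.$$

We must show that the projection of $\mathcal Z$ onto $\mathcal C$ is shy. By separability, it suffices to treat a neighborhood of each $(\pi_0,\varphi_0,v_0)\in\mathcal Z$.

Let $T_0=T_{I,\varphi_0}(B_{\pi_0})$. Let $P$ and $Q$ be the orthogonal projections onto $\ker T_0$ and $\ker T_0^*$, and let $N$ be the real dimension of $\ker T_0$. Define

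$$Sh=T_{I,\varphi_0}(\dot B_{\pi_0}[h])\,v_0,\qquad h\in\mathcal E.$$

We claim that $QS$ has infinite rank. The variation $dc^T$ of $G^T$ induces a first variation $B'_c$ of $B$ that is pointwise linear in $c$. In the two cases,

$$ZB'_c=Zd\,c^T\qquad\text{and}\qquad ZB'_c=Zd\,c^T(GG^T)^{-1}.$$

Since $Zd$ is nowhere zero and $v_0\ne0$, some constant $c$ gives $(ZB'_c)_{I,\varphi_0}v_0\ne0$. By [A1], each $\chi_D(\omega_i)B'_c$ is a uniform limit of derivatives $\dot B_{\pi_0}[h]$. If $QS$ had finite rank, its range would be closed and would contain all the vectors of Lemma 3.2. This proves the claim.

Choose a subspace $E\subset\mathcal E$ of dimension $m+N+1$ on which $QS$ is injective, and fix a norm on $E$. Then

$$\|h\|+\|v\|\le C\big(\|T_0v+Sh\|+\|Pv\|\big)\qquad(h\in E).\tag{3.5}$$

Indeed, applying $Q$ bounds $h$, and the closed range of $T_0$ then bounds $v$.

Let $\mathcal N$ be a product of small closed convex neighborhoods of $\pi_0$, $\varphi_0$, and $v_0$, on which the conditions $\sigma_J>0$ persist. Take two triples $(\pi_j,\varphi_j,v_j)\in\mathcal Z\cap\mathcal N$ with $h=\pi_1-\pi_2\in E$, and call their operators $T_1$ and $T_2$. We have

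$$T_1(v_1-v_2)+(T_1-T_2)v_2=0.$$

The function $B_\pi$ is continuously differentiable in $\pi$ and uniformly Lipschitz in $\omega$. Therefore

$$\|T_0(v_1-v_2)+Sh\|\le\varepsilon\big(\|h\|+\|v_1-v_2\|\big)+C|\varphi_1-\varphi_2|,$$

where $\varepsilon$ can be made arbitrarily small by shrinking $\mathcal N$. By (3.5),

$$\|\pi_1-\pi_2\|\le C\big(|\varphi_1-\varphi_2|+\|Pv_1-Pv_2\|\big).$$

Thus the projection of $\mathcal Z\cap\mathcal N$ meets each translate of $E$ in a Lipschitz image of a subset of $\mathbb R^{|I|+N}$. Since $|I|+N<\dim E$, this intersection is Lebesgue null.

Finally, the projection is closed, and hence Borel. To see this, take triples in $\mathcal Z\cap\mathcal N$ with $\pi_j\to\pi$. Along a subsequence, $\varphi_j\to\varphi$ and $Pv_j$ converges. For small $\mathcal N$, (3.5) with $h=0$ also holds for $T_{I,\varphi}(B_\pi)$, with a larger constant. Since $T_{I,\varphi}(B_\pi)v_j\to0$, the sequence $v_j$ is Cauchy, and the limit triple lies in $\mathcal Z\cap\mathcal N$. □

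The first inequality in (3.4) is the uniform constraint qualification for which [1] uses small variation. Together with the second, it shows that an approximate null vector of $M_K$ has a substantial tangential part.

**Lemma 3.4.** *If (3.4) holds, there is $C_1\ge1$ such that, for all large $K$ and all $v=(w,\nu)\in\mathcal P_K^{n+p}$,*

$$\|w\|\le C_1\big(\|\Pi_KGw\|+\|Zw\|\big),\qquad\|v\|\le C_1\big(\|M_Kv\|+\|Zw\|\big).\tag{3.6}$$

**Proof.** Apply $\Pi_K^+$ to the identity

$$w=Zw+G^\dagger\Pi_KGw+G^\dagger\Pi_K^+Gw.$$

The left side vanishes. By the second inequality in (3.4), $\|\Pi_K^+Gw\|\le C(\|\Pi_KGw\|+\|Zw\|)$. Substituting this into the identity gives the first estimate. The first inequality in (3.4) gives $\|\nu\|\le C(\|\Pi_K(Hw+G^T\nu)\|+\|w\|)$, and the second estimate follows. □

**Theorem 3.5.** *Assume [A1] and [A2]. For almost every problem in $\mathcal C$, every regular branch satisfies $\sigma(M_K)\ge K^{-m-2}$ for all large $K$.*

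**Proof.** By Theorem 3.3 and separability, it suffices to work in a chart near a problem $\pi_0$ whose branch satisfies (3.4). Let $Z$ and $C_1$ belong to that branch, and put $\delta=1/(4C_1)$. By [A2], there are $h\in\mathcal E$ and a convex open neighborhood $\mathcal U$ of $\pi_0$ on which

$$\|M_\pi-M_{\pi_0}\|_\infty\le\delta,\qquad\|\dot M_\pi[h]-\operatorname{diag}(Z,0)\|_\infty\le2\delta^2.$$

Let $K$ be large and $\pi\in\mathcal U$. Let $v=(w,\nu)$ be a unit eigenvector of $M_K(\pi)$ whose eigenvalue has modulus at most $\delta$. Then $\|M_K(\pi_0)v\|\le2\delta$, so (3.6) gives $\|Zw\|\ge2\delta$. Hence

$$\langle\dot M_\pi[h]v,v\rangle\ge2\delta^2.\tag{3.7}$$

A line $\pi+sh$ meets $\mathcal U$ in an interval. On this interval the ordered eigenvalues $\kappa_j(s)$ of $M_K$ are locally Lipschitz. Wherever $\kappa_j'$ exists, it equals $\langle\dot M[h]v,v\rangle$ for some corresponding unit eigenvector $v$. By (3.7), the truncation of $\kappa_j$ to $[-\delta,\delta]$ is nondecreasing, with slope at least $2\delta^2$ where $|\kappa_j|<\delta$.

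For $\eta<\delta$, the set where $|\kappa_j|<\eta$ therefore has length at most $\eta/\delta^2$. There are $O(K^m)$ eigenvalues, so

$$\big|\{s:\ \pi+sh\in\mathcal U,\ \sigma(M_K(\pi+sh))<K^{-m-2}\}\big|\le CK^{-2}.$$

The problems in $\mathcal U$ with $\sigma(M_K)<K^{-m-2}$ for infinitely many $K$ form a Borel set. By the Borel–Cantelli lemma, it meets every line parallel to $h$ in a null set. It is therefore shy. □

We can now prove the main result. The passage from a linear estimate to a nonlinear solution is a Newton–Kantorovich argument, as in [1, 14].

**Theorem 3.6.** *Let $n>p$ and $m\ge1$. Let $\mathcal C$ be the class of all smooth problems, or any other class satisfying [A1] and [A2]. For almost every problem in $\mathcal C$ and every regular branch $z^*$ of it, there are $C$ and $K_0$ such that the following hold for all $K\ge K_0$.*

*(a) Problem $(SO(K))$ has exactly one KKT point $z_K=(x_K,\lambda_K)$ with $\|z_K-z^*\|_\infty\le K^{-m-2}/C$. It satisfies*

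$$\|z_K-z^*\|\le CK^{m+2}\|z^*-\Pi_Kz^*\|,\qquad\|z_K-z^*\|_\infty=O(K^{-\infty}).\tag{3.8}$$

*The smallest singular value of the discrete constraint Jacobian at $x_K$ is at least $1/C$.*

*(b) If $H\succeq cZ$ on $\Omega$ for some $c>0$, then $x_K$ is a strict local minimizer of $(SO(K))$, and*

$$\|z_K-z^*\|\le C\|z^*-\Pi_Kz^*\|.\tag{3.9}$$

**Proof.** Exclude the shy sets of Theorems 3.3 and 3.5. Then $\gamma_K=\|M_K^{-1}\|\le K^{m+2}$ for large $K$. Put $F(z)=\nabla_zL(z(\cdot),\cdot)$ and $\bar z=\Pi_Kz^*$. Consider the map

$$\Phi(z)=z-M_K^{-1}\Pi_KF(z)$$

on the closed $L^2$ ball in $\mathcal P_K^{n+p}$ with center $\bar z$ and radius

$$r_K=2\gamma_K\|F(\bar z)\|\le C\gamma_K\|z^*-\bar z\|.$$

On this ball, (2.2) gives

$$\|z-z^*\|_\infty\le\|\bar z-z^*\|_\infty+\Lambda_Kr_K=O(K^{-\infty}).$$

Hence $\|\Phi'(z)\|\le C\gamma_K\|z-z^*\|_\infty\le\frac12$ for large $K$. Also $\|\Phi(\bar z)-\bar z\|\le r_K/2$. Thus $\Phi$ has a fixed point $z_K$ in the ball, which solves (3.1) and satisfies (3.8). For a suitable $C$, the bound $\|\Phi'\|\le\frac12$ holds on the convex set $\|z-z^*\|_\infty\le K^{-m-2}/C$, and this gives uniqueness. The last assertion of (a) follows from (3.4), because $\nabla_xg(x_K(\cdot),\cdot)\to G$ uniformly.

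Under the hypothesis of (b), every $v=(w,\nu)\in\mathcal P_K^{n+p}$ satisfies

$$c\|Zw\|^2\le\langle Hw,w\rangle=\langle M_Kv,(w,-\nu)\rangle\le\|M_Kv\|\,\|v\|.$$

With (3.6), this shows that $\gamma_K$ is bounded, and (3.9) follows.

Now let $w$ lie in the kernel of the discrete constraint Jacobian at $x_K$. Then $\|\Pi_KGw\|\le o(1)\|w\|$, so (3.6) gives $\|Zw\|\ge\|w\|/(2C_1)$ for large $K$. Since $\nabla_x^2L(z_K(\cdot),\cdot)\to H$ uniformly, the second-order sufficient condition holds at $z_K$. □

**Discussion.** If $z^*$ is analytic, (3.8) gives the same exponential rate as best approximation.

The proof of (b) uses only (3.4), which depends only on $G$. Replacing $f$ by $f+\frac\rho2|g|^2$ preserves the branch and $G$, and changes $H$ to $H+\rho G^TG$. Along a branch satisfying the second-order sufficient condition, this matrix is positive definite for large $\rho$. Hence, for almost every problem, a fixed penalty gives (3.9) along any such branch.

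**Note.** Theorem 3.6 also holds for correlated parameters with law $W\mu$, where $W$ is smooth and positive on $\Omega$. The Galerkin equations for this law are those of $(Wf,Wg)$ for $\mu$, and the class $W\mathcal C$ again satisfies [A1] and [A2].

## 4. Applications and Examples

### 4.1. General, control, and eigenvalue problems

**Proposition 4.1.** *Assumptions [A1] and [A2] hold in each of the following cases.*

*(a) We have $n>p$, and $\mathcal E$ contains all polynomial pairs $(f,g)$ with $f$ at most quadratic and $g$ affine in $x$.*

*(b) We have $x=(y,u)\in\mathbb R^p\times\mathbb R$ and $g=A(\omega)y+b(\omega)u-r(\omega)$. The smooth invertible matrix $A$ and the smooth vector $r$ are fixed. The vector $b$ and the objective, which is at most quadratic in $x$, range over a space containing all polynomial choices.*

*(c) We have $n\ge2$, $f=\frac12x^TA(\omega)x$, and $g=\frac12(1-|x|^2)$. The matrix $A$ ranges over a space of symmetric matrix functions containing all polynomial ones.*

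**Proof.** We use directions that are polynomial in $x$ with continuous coefficients in $\omega$, and define $\dot M$ for them by (3.2). This suffices, since uniform polynomial approximation of the coefficients approximates $\dot M$ uniformly. In (a) and (c), let $d$ be a continuous unit vector field in $\ker G$. It exists because a vector bundle over a cube is trivial.

For (a), take $h=(f_h,g_h)$ with

$$g_h=c\,d^T(x-x^*),\qquad f_h=\tfrac12\psi\,(x-x^*)^TZ(x-x^*)-\lambda^{*T}g_h.$$

Then $\nabla_zL_h=0$ on the branch, and

$$\dot M[h]=\begin{bmatrix}\psi Z&dc^T\\cd^T&0\end{bmatrix}.$$

For (b), the same direction with $c=0$ gives [A2]. Varying $b$ by $c$ gives $\dot G^T=dc^T$ with $d=(0,1)$. Here $Zd\ne0$, because $(-A^{-1}b,1)\in\ker G$.

For (c), a branch is a normalized eigenpair $(u,\lambda)$, with $H=A-\lambda I_n$ and $G^T=-u$. The variation $\psi Z$ of $A$ gives $\dot z=0$ and $\dot M=\operatorname{diag}(\psi Z,0)$. With $w=cd$, the variation $Hwu^T+uw^TH$ gives $\nabla_zL_h=M(w,0)$. Hence $\dot u=-w$ and $\dot G^T=cd$. □

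In case (c), a branch is regular exactly when its eigenvalue is simple throughout $\Omega$. Every such eigenvalue has a continuous unit eigenvector on the cube. For the smallest eigenvalue, $H\succeq cZ$ holds with $c$ the minimal spectral gap. We obtain a convergence theorem for the eigenvalue equations of [1, 6].

**Corollary 4.2.** *Let $n\ge2$ and $m\ge1$. For almost every smooth real symmetric $n\times n$ matrix function $A$, and every normalized continuous eigenpair $z^*$ whose eigenvalue is simple throughout $\Omega$, the equations*

$$\Pi_K(Ax_K-\lambda_Kx_K)=0,\qquad\Pi_K|x_K|^2=1$$

*have, for all large $K$, a solution $z_K\in\mathcal P_K^{n+1}$ satisfying (3.8). If the eigenvalue is the smallest one, then (3.9) holds.*

### 4.2. Convergence without uniform stability

Let $m\ge2$, $x=(u,y)\in\mathbb R^2$, and $s=\omega_1+\omega_2$. Consider

$$f=\tfrac12u^2+y^2-s^2u^2,\qquad g=y-su.\tag{4.1}$$

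On the feasible set, $f=\frac12u^2$. Thus $z^*=0$ is a regular branch of strict global minimizers.

**Proposition 4.3.** *For every smooth problem sufficiently close to (4.1), the continuation of this branch satisfies $\sigma(M_K)\to0$.*

**Proof.** For (4.1), in the variables $(u,y,\lambda)$,

$$M=\begin{bmatrix}1-2s^2&0&-s\\0&2&1\\-s&1&0\end{bmatrix}.$$

Take $I=\{1,\dots,m\}$ and $\varphi=(0,\vartheta,0,\dots,0)$. Eliminating $y$ and $\lambda$ from $T^-_{I,\varphi}(M)$ leaves $1-2\Pi^-s\Pi^+s\Pi^-$. This operator is diagonal. Its entries are $1$ for $\ell<0$ and $1-2\cos^2(\vartheta/2)=-\cos\vartheta$ for $\ell=0$.

Deleting the row and column of the coordinate $(u,\ell=0)$ therefore leaves an operator that is invertible uniformly in $\vartheta$. The scalar Schur complement is $-\cos\vartheta$. After a small symmetric perturbation of $M$, this complement is still real and continuous, and it still changes sign on $[0,\pi]$. So some edge operator has a kernel, and Lemma 3.1(a) applies. □

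By Theorem 3.6, the method nevertheless converges for almost every problem in this open set.

### 4.3. The case $n=p$

When $n=p$, the constraints alone determine the solution locally. For $n\ge2$ and $m\ge2$, put

$$G_0=\begin{bmatrix}2-\omega_1+t\omega_1\omega_2&t\omega_1\\\omega_2&1\end{bmatrix}\oplus I_{n-2},\qquad r_0=(1,0,\dots,0)^T.$$

For every $t$, we have $\det G_0=2-\omega_1$ and $G_0^{-1}r_0=(1,-\omega_2,0,\dots,0)^T/(2-\omega_1)$.

**Theorem 4.4.** *For every sufficiently large $t$ there is $\varepsilon>0$ with the following property. Let $G$ and $r$ be holomorphic on the polydisc $|\omega_i|<100$, real at real points, and uniformly within $\varepsilon$ of $G_0$ and $r_0$ there. Then $\det G\ge\frac12$ on $\Omega$. Moreover, there is $c>0$ such that, for all large $K$, every $x_K\in\mathcal P_K^n$ with $\Pi_K(Gx_K-r)=0$ satisfies*

$$\|x_K\|\ge c\,4^K.$$

**Proof.** The bound on the determinant is immediate. Write $k=(k_1,k')$, $\omega=(\omega_1,\omega')$, and $\Pi=\Pi_K$. Constants implied by $O(\cdot)$ may depend on $t$, but not on $\varepsilon$ or $K$. We use the weighted norm

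$$\|v\|_*^2=\sum_k20^{-2|k'|}|v_k|^2,$$

where $v_k$ are the coefficients of $v$. In this norm, multiplication by $\omega_1$ has norm at most $1$. By (2.1), multiplication by any other $\omega_i$ has norm at most $22$. Cauchy's estimates then show that multiplication by $G-G_0$ has norm $O(\varepsilon)$.

*Step 1: the exact solution.* Let $x^*=G^{-1}r$, with first component $y^*$. Fix $\omega'\in[-1,1]^{m-1}$. By Rouché's theorem, $\det G$ has exactly one zero $\zeta(\omega')=2+O(\varepsilon)$ in $|\omega_1|\le7$. This zero is simple and real. By the maximum principle,

$$x^*=\frac{(1,-\omega_2,0,\dots,0)^T+O(\varepsilon)}{\zeta(\omega')-\omega_1}+\tilde x,\tag{4.2}$$

where the numerator depends only on $\omega'$, and $\tilde x$ is holomorphic and $O(\varepsilon)$ in $|\omega_1|\le7$. The $j$th coefficient of $\tilde x$ in the variable $\omega_1$ is therefore $O(\varepsilon6^{-j})$.

Let $q_j(\zeta)$ be the $j$th coefficient of $1/(\zeta-\omega_1)$. Let $\mathbf J_{j+1}$ be the Jacobi matrix of $\mu_1$ with its first $j+1$ rows and columns deleted. By (2.1), $q_{j+1}/q_j$ equals $a^{(1)}_{j+1}$ times the first diagonal entry of $(\zeta-\mathbf J_{j+1})^{-1}$. Thus all $q_j$ are positive. As $j\to\infty$, the ratio tends to $\zeta-\sqrt{\zeta^2-1}\in(\frac15,\frac13)$, uniformly for $|\zeta-2|\le\frac14$.

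Let $Q_j$ be the mean of $q_j(\zeta(\omega'))$ over $\omega'$. For large $j$,

$$\tfrac15\le Q_{j+1}/Q_j\le\tfrac13,\qquad Q_j\ge c\,5^{-j}.\tag{4.3}$$

The finitely many remaining $Q_j$ lie between positive constants. By (2.2), $\|P_{k'}\|_\infty\le C2^{|k'|}$. Hence (4.2) gives

$$|x^*_{(j,k')}|\le C2^{|k'|}Q_j,\qquad y^*_{(j,0)}=(1+O(\varepsilon))Q_j.\tag{4.4}$$

By (4.3), $\sum_{j\ge\max(0,K-|k'|)}Q_j^2\le C25^{|k'|}Q_K^2$. Summing over $k'$ yields

$$\|(1-\Pi_{K-1})x^*\|_*\le C_0Q_K.\tag{4.5}$$

Here $C_0$ is independent of $t$, provided that $\varepsilon$ is small in terms of $t$. The same argument gives

$$\|(1-\Pi)(\omega_2x_1^*+x_2^*)\|_*=O(\varepsilon)Q_K,\tag{4.6}$$

because the leading terms of (4.2) cancel in this combination.

*Step 2: the error equation.* Let $y$ be the first component of $x_K$. Put

$$E=x_K-x^*,\qquad\rho=\varepsilon(\|E\|_*+Q_K),\qquad\eta=20^{-K}\|y\|.$$

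From now on, remainders are measured in $\|\cdot\|_*$. Since $\Pi GE=0$, we have $\Pi G_0E=O(\rho)$. With $V=\omega_2E_1+E_2$, the first two rows read

$$\Pi(2-\omega_1)E_1+t\Pi\omega_1V=O(\rho),\qquad\Pi V=O(\rho).$$

By (4.6), $(1-\Pi)V=(1-\Pi)\omega_2y+O(\rho)$. On $\mathcal P_K$, define $A=\Pi(2-\omega_1)$ and $N=\Pi\omega_1(1-\Pi)\omega_2$. The operator $A$ is symmetric, preserves $k'$, and has spectrum in $[1,3]$. We obtain

$$y+tA^{-1}Ny=\Pi y^*-A^{-1}\Pi\omega_1(1-\Pi)y^*+O(\rho).\tag{4.7}$$

By (2.1), $N$ vanishes on $\mathcal P_{K-1}$ and is a weighted shift along the top layer $|k|=K$:

$$NP_k=a^{(1)}_{k_1}a^{(2)}_{k_2+1}P_{k-e_1+e_2}.$$

*Step 3: the top layer.* Split the top-layer part of $y$ as $y'+y''$, where $y'$ contains the indices with $k_1\ge1$. Then $Ny=Ny'$ and $\|y''\|_*\le\eta$.

Each $k'$ occurs at most once in the top layer. The compression of $A^{-1}$ to that layer is therefore diagonal, with entries in $[\frac13,1]$. Consequently, the top-layer part of $tA^{-1}Ny$ has weighted norm at least $\tau\|y'\|_*$, where

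$$\tau=\frac{ta^2}{60},\qquad a=\inf_{i,\ j\ge1}a_j^{(i)}>0.$$

Restricting (4.7) to the top layer and using (4.5), we find

$$(\tau-1)\|y'\|_*\le2C_0Q_K+\eta+O(\rho).$$

Fix $t$ so that $\tau-1\ge\max\{1,16C_0\}$. Then

$$\|y'\|_*\le\tfrac18Q_K+\eta+O(\rho).\tag{4.8}$$

Equations (4.5), (4.7), and (4.8) give $\|E_1\|_*=O(Q_K+\eta+\rho)$. The remaining rows of $\Pi G_0E=O(\rho)$, with (4.5), give the same bound for the other components. For small $\varepsilon$, the definition of $\rho$ now implies

$$\rho=O(\varepsilon)(Q_K+\eta).$$

Finally, evaluate (4.7) at $k=(K,0,\dots,0)$, where the weight is $1$. The term $A^{-1}Ny$ vanishes there, since $k_2=0$. By (4.3) and (4.4), the two explicit terms on the right add up to at least

$$y^*_{(K,0)}-y^*_{(K+1,0)}\ge\tfrac12Q_K.$$

Thus, for small $\varepsilon$,

$$\tfrac12Q_K\le\|y'\|_*+O(\rho)\le\tfrac14Q_K+2\eta.$$

Hence $\|y\|=20^K\eta\ge20^KQ_K/8$, and (4.3) completes the proof. □

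**Discussion.** Quadratic programs with entire coefficients, under locally uniform convergence on $\mathbb C^m$, form a class covered by Proposition 4.1(a) when $n>p$. In that class the method converges along every regular branch of almost every problem. For $n=p\ge2$ and $m\ge2$, the corresponding class contains a nonempty open set of problems with a regular branch for which, at every large $K$, problem $(SO(K))$ is infeasible or has only exponentially large feasible points.

The exceptional set in Theorem 3.6 can be nonempty. Append to a system from Theorem 4.4 a variable that does not enter the constraints, and minimize $|x|^2$. The divergence persists. By Proposition 4.1(b), however, the method converges along regular branches for almost every choice of the objective and of the column that couples this one variable to the same system.

## 5. Conclusions

For total-degree polynomials with Jacobi weights, SFEM converges along every regular branch of almost every smooth problem with more variables than equality constraints. Neither small variation nor an a priori bound on the discrete solutions is needed. The same holds for simple eigenvalues of almost every symmetric matrix family. For square systems of size at least two with at least two parameters, the method can instead fail on an open set of entire data.

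The theorem does not certify a prescribed problem, although Lemma 3.1 reduces its uniform stability to that of explicit edge operators. The constants $C$ and $K_0$ depend on the problem and on $m$, and we have not estimated them. Eigenvalue crossings, inequality constraints with changing active sets, and unbounded parameter domains are not covered.

## REFERENCES

[1] M. Anitescu, *Spectral stochastic finite-element methods for parametric constrained optimization problems*, Preprint ANL/MCS-P1379-1006, Argonne National Laboratory, 2006.

[2] W. Arendt, I. Chalendar, and R. Eymard, *Galerkin approximation of linear problems in Banach and Hilbert spaces*, arXiv:1908.03326.

[3] A. Böttcher and B. Silbermann, *Analysis of Toeplitz Operators*, 2nd ed., Springer, Berlin, 2006.

[4] J. P. R. Christensen, *On sets of Haar measure zero in abelian Polish groups*, Israel J. Math., 13 (1972), pp. 255–260.

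[5] P. G. Constantine, D. F. Gleich, and G. Iaccarino, *Spectral methods for parameterized matrix equations*, arXiv:0904.2040.

[6] R. Ghanem and D. Ghosh, *Efficient characterization of the random eigenvalue problem in a polynomial chaos decomposition*, Internat. J. Numer. Methods Engrg., 72 (2007), pp. 486–504.

[7] R. Ghanem and P. Spanos, *Stochastic Finite Elements: A Spectral Approach*, Springer, New York, 1991.

[8] H. Hakula and M. Laaksonen, *Asymptotic convergence of spectral inverse iterations for stochastic eigenvalue problems*, arXiv:1706.03558.

[9] B. R. Hunt, T. Sauer, and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992), pp. 217–238.

[10] K. Lee, K. Carlberg, and H. C. Elman, *Stochastic least-squares Petrov–Galerkin method for parameterized linear systems*, arXiv:1701.01492.

[11] M. Lindner and M. Seidel, *An affirmative answer to a core issue on limit operators*, J. Funct. Anal., 267 (2014), pp. 901–917.

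[12] V. Rabinovich, S. Roch, and B. Silbermann, *Limit Operators and Their Applications in Operator Theory*, Birkhäuser, Basel, 2004.

[13] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[14] G. Venier, I. C. Gonnella, F. Pichi, and G. Rozza, *Stochastic bifurcation analysis via polynomial chaos: consistency and convergence of branch-approximating solutions*, arXiv:2605.31288.

[15] F. Wegner, *Bounds on the density of states in disordered systems*, Z. Phys. B, 44 (1981), pp. 9–15.
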